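# A NEAR-OPTIMAL AUCTION FOR GROWING GROSS SUBSTITUTES MARKETS WITH POLYLOGARITHMICALLY MANY TRANSFERS PER OBJECT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $n$ indivisible objects must be kept allocated among agents whose demand grows over time. The costs are nonnegative integers and have the gross substitutes property, and the optimal cost starts at $0$ and never exceeds $Z$. A deterministic algorithm is given that keeps the allocation exactly feasible and within a factor $1+\varepsilon$ of optimal, while every object changes hands $O(\varepsilon^{-1}\log^4 n\,\log(n(1+Z)))$ times. The bound does not depend on the number of agents or updates. It applies to each unit arc of a minimum cost flow with growing supplies, and to each element in online weighted matroid intersection. A factor $\varepsilon^{-1}\log(1+\varepsilon Z)$ is necessary for large $n$. The substitutes assumption is also necessary: copies of any one cost function that violates it, rescaled and shifted by linear terms, can force a linear number of transfers.

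## 1. Introduction

This paper studies how often an auction algorithm has to undo its decisions. The shortest path auction of Bertsekas [4] extends and contracts a single path. Cerulli, De Leone and Piacente [8] reduced the number of contractions by giving up dual feasibility, and they mentioned minimum cost flow as another problem on which their price update had not been tried.

Their method keeps one form of exactness: each intermediate flow is optimal for the demand it serves [8, Lemma 3.2]. When several origins enter one after another, that property alone can force a quadratic number of contractions (Proposition 4.4). We show that if the intermediate flows may be slightly suboptimal, then *every arc* needs only polylogarithmically many contractions, for polynomially bounded integer costs and fixed accuracy. We prove this for all growing markets with the gross substitutes property of Kelso and Crawford [13]. The quantity bounded is the number of changes to the maintained solution, called the recourse. No improvement in running time is claimed.

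The closest earlier results have no costs. For bipartite matching with $n$ arriving clients, Bosek et al. [6] obtained $O(n^{3/2})$ changes in total, and Bernstein, Holm and Rotenberg [3] obtained $O(n\log^2 n)$. Buchbinder et al. [7] extended the latter bound to the intersection of a fixed matroid with an arriving partition matroid. These totals have fewer logarithmic factors than ours.

For metric assignment costs, logarithmic recourse gives an $O(\log n)$ approximation in general [12]. On the line it gives a constant approximation [12, 16], recently improved to $1+\varepsilon$ [19]. The online flow algorithms of [11, 14] allow capacities to be exceeded. Our result respects all capacities, needs no metric, allows agents to demand sets of objects, and holds for each object separately.

The algorithm keeps a chain of allocations. Each one is the outcome of an auction in which the owners in the previous allocation have a price advantage, and the advantage doubles along the chain. This recalls $\varepsilon$-scaling [5] and the multiscale batches of [12]. The main new step is Lemma 3.3: if an old allocation has no cheap repair nearby, then a regularized dual value has risen. That dual value is a relative of the balanced flows of [3] and the market prices of [7]. The proofs also borrow Topkis's lattice inequality [18], region growing [15] and multiplicative weights [1].

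Section 2 describes the algorithm and Section 3 analyzes it. Section 4 gives applications and lower bounds.

## 2. The Anchored Auction Algorithm

Let $O$ be a set of $n\ge2$ objects and $I$ a finite set of agents. At time $t=0,1,2,\dots$, agent $i$ has a cost function $f_{it}:2^O\to\mathbb R\cup\{\infty\}$, which is revealed at that time. An *allocation* is a partition $M=(M_i)_{i\in I}$ of $O$. The problem at time $t$ is

$$z_t=\min_M c_t(M),\qquad c_t(M)=\sum_i f_{it}(M_i).\tag{1}$$

Unsold objects can be modeled by a seller who accepts every set at cost $0$.

For prices $\pi\in\mathbb R^O$, write $\pi(X)=\sum_{j\in X}\pi_j$ and put

$$\phi_{it}(\pi)=\min_{X\subseteq O}\{f_{it}(X)+\pi(X)\},\qquad D_t(\pi)=\sum_i\phi_{it}(\pi)-\pi(O).\tag{2}$$

Each $\phi_{it}$ is concave and nondecreasing, and $D_t(\pi)\le z_t$ by weak duality.

A function $f$ is *M$^\natural$-convex* if it is finite somewhere and, whenever $f(X),f(Y)<\infty$ and $j\in X\setminus Y$,

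$$f(X)+f(Y)\ge\min\Big\{f(X-j)+f(Y+j),\ \min_{k\in Y\setminus X}\big[f(X-j+k)+f(Y+j-k)\big]\Big\}.$$

This is the gross substitutes property of the valuation $-f$ [9]. It is preserved by adding a linear function.

**Assumption 1 (substitutes).** Every $f_{it}$ is M$^\natural$-convex.

**Assumption 2 (growing demand).** Every difference $\phi_{it}-\phi_{i,t-1}$ is a nondecreasing function of $\pi$.

**Assumption 3.** $z_0=0$, and $z_t\le Z<\infty$ for all $t$.

**Assumption 4.** All finite costs are nonnegative integers.

The following updates satisfy Assumption 2.

* *An agent arrives.* Before arrival it accepts only the empty set, so its function $\phi$ is zero.
* *A quota rises.* The agent must hold exactly $k$ objects of a given set and pays $c_j$ for each. Raising $k$ by one adds to $\phi$ the $(k+1)$st smallest of the numbers $c_j+\pi_j$.
* *A reserve price rises.* A seller accepts any subset of a given set and incurs cost $c_j$ for each object of that set which it does not keep. Then $\phi(\pi)=\sum_j\min\{c_j,\pi_j\}$. Any $c_j$ may be raised, even to $\infty$.

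Subtracting its minimum from each $f_{it}$ preserves the assumptions and only strengthens a $(1+\varepsilon)$ guarantee. We therefore assume $\phi_{it}(0)=0$ throughout Sections 2 and 3.

Fix $0<\varepsilon\le1$. Let $K$ be the least positive integer with $2^K\ge6Kn^2$, so that $K=O(\log n)$. Put

$$\kappa=\frac{\varepsilon}{4K},\qquad \eta=\frac{\varepsilon}{66K^4},\qquad \gamma_k=(1-\kappa)^{-k},\qquad y_t=1+z_t .$$

Then $\gamma_K\le(1-\varepsilon/4)^{-1}\le1+\varepsilon/3$. The algorithm keeps allocations $A_0,\dots,A_K$, called *anchors*, and a weight $w_j\ge1$ for each object. Let $d_w(M,M')$ be the total weight of the objects that have different owners in $M$ and $M'$.

**Anchored Auction Algorithm**

**Step 0** (start of a phase). Set $Y=y_t$ and all weights to $1$. Set every anchor equal to one optimal allocation. Put $\mu_k=2^{k-2}\kappa Y/n$ for $k=1,\dots,K$.

**Step 1.** Output $A_K$ and advance to the next time $t$. If $y_t\ge nY$, go to Step 0.

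**Step 2.** For $k=K,K-1,\dots,1$, compute

$$V_k=\min_M\{c_t(M)+\mu_k\,d_w(A_{k-1},M)\}.\tag{3}$$

Stop at the first $k$ for which

$$1+V_k\le\gamma_k\,y_t,\tag{4}$$

and let $M$ attain $V_k$.

**Step 3.** Multiply by $1+\eta$ the weight of each object whose owners in $A_{k-1}$ and $M$ differ. Set $A_k=\dots=A_K=M$ and go to Step 1.

**Remark 1.** Problem (3) is a market of the same type as (1), in which everyone except the owner in $A_{k-1}$ pays a surcharge $\mu_kw_j$ for object $j$. Each update therefore requires $O(\log n)$ static problems to be solved. The algorithm does not need to know $Z$ or the number of updates.

**Remark 2.** For the network problem of Section 4, (3) is an ordinary minimum cost flow problem. Its solution satisfies the reduced cost conditions (5a) and (5b) of [8] up to an error $\mu_kw_j$ on arc $j$.

**Remark 3.** The *link* at level $k$ is the set of objects whose owners in $A_{k-1}$ and $A_k$ differ. It is created when $A_k$ is set, and it is retired when $A_k$ is next set. The anchor $A_{k-1}$ does not change in between. The *length* of a link is its weight at creation, before the multiplication in Step 3.

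## 3. Analysis of the Anchored Auction Algorithm

We first locate optimal prices. We then prove the main inequality, and use it to bound the total length of the links. Assumptions 1–4 hold throughout this section.

Two facts from discrete convex analysis are needed [17, Chapters 6 and 8]. The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Fact A** (conjugacy). If $f$ is M$^\natural$-convex, then $\phi(\pi)=\min_X\{f(X)+\pi(X)\}$ satisfies $\phi(\pi\vee s)+\phi(\pi\wedge s)\ge\phi(\pi)+\phi(s)$ for all $\pi,s\in\mathbb R^O$.

**Fact B** (Fenchel-type duality, applied to the convolution of the $g_i$). Let the functions $g_i$ be M$^\natural$-convex, let some allocation have finite cost, and let $P>0$. Then

$$\max_{q\le P\mathbf 1}\Big\{\sum_i\min_X[g_i(X)+q(X)]-q(O)\Big\}
=\min_{\bigcup_iX_i=O}\Big\{\sum_ig_i(X_i)+P\Big(\sum_i|X_i|-n\Big)\Big\},$$

and the maximum is attained.

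If the $g_i$ are nonnegative, a cover that is not a partition costs at least $P$ on the right side. The common value is then at least the smaller of $P$ and the minimum cost of an allocation.

**Lemma 3.1.** *For $r\le t$, every agent $i$, and all $\pi,s\in\mathbb R^O$,*

$$\phi_{it}(\pi\vee s)+\phi_{ir}(\pi\wedge s)\ge\phi_{ir}(\pi)+\phi_{it}(s).$$

*Proof.* Fact A and then Assumption 2 give

$$\phi_{it}(\pi\vee s)-\phi_{it}(s)\ge\phi_{it}(\pi)-\phi_{it}(\pi\wedge s)\ge\phi_{ir}(\pi)-\phi_{ir}(\pi\wedge s).\qquad\square$$

**Lemma 3.2.** *If $P>z_t$, then $D_t(\pi)=z_t$ for some $\pi\in[0,P]^O$. Moreover, $z_t$ is nondecreasing in $t$.*

*Proof.* Fact B gives $q\le P\mathbf 1$ with $D_t(q)=z_t$. Sum Lemma 3.1 over the agents, with $r=0$, $\pi=0$ and $s=q$. This yields

$$D_t(q\vee0)+D_0(q\wedge0)\ge D_0(0)+D_t(q)=z_t.$$

Since $D_0\le z_0=0$, the vector $q\vee0$ is optimal.

For $\pi\ge0$, Assumption 2 gives $D_{t+1}(\pi)-D_t(\pi)\ge D_{t+1}(0)-D_t(0)=0$. Taking $\pi=q\vee 0$ shows that $z_{t+1}\ge z_t$. $\square$

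We now define the regularized dual value, which is used only in the analysis. Fix $\mu>0$, $P>0$, and weights $w_j\ge1$ with $w(O)\le2n$. Put

$$\lambda=\frac{2K\mu}{\kappa},\qquad a_j=\lambda w_j,\qquad \psi_j(x)=2a_j\ln(1+x/a_j),$$

$$\Psi_t=\max\Big\{D_t(\pi)+\sum_j\psi_j(\pi_j)\ :\ 0\le\pi_j\le P+a_j\text{ for all }j\Big\}.\tag{5}$$

If $z_t<P$, then Lemma 3.2 and weak duality give

$$0\le\Psi_t-z_t\le2\lambda\,w(O)\ln(2+P/\lambda).\tag{6}$$

The next lemma holds for every allocation $M$, however it was chosen.

**Lemma 3.3.** *Let $r\le t$, let $M$ be an allocation with $c_r(M)<\infty$, and put $V=\min_{M'}\{c_t(M')+\mu\,d_w(M,M')\}$. Then*

$$(1-\kappa)\min\{V,P\}\le c_r(M)+\Psi_t-\Psi_r .$$

*Proof.* Apply Fact B to $g_i(X)=f_{it}(X)+\mu\,w(X\setminus M_i)$. We obtain $q\le P\mathbf 1$ such that

$$V':=\sum_i\phi_{it}(q^i)-q(O)\ge\min\{V,P\}\ge0 .$$

Here $h=q+\mu w$, and the vector $q^i$ agrees with $q$ on $M_i$ and with $h$ elsewhere.

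Let $\pi$ attain $\Psi_r$. For a number $\theta\in[1-\kappa,1]$ to be chosen later, put $\pi'=\pi\vee\theta h$. Since $\mu\le\lambda$, the vector $\pi'$ is feasible in (5).

Monotonicity of $\phi_{it}$ and Lemma 3.1 give

$$\phi_{it}(\pi')\ge\phi_{it}(\pi\vee\theta q^i)\ge\phi_{ir}(\pi)+\phi_{it}(\theta q^i)-\phi_{ir}(\pi\wedge\theta q^i).$$

Concavity and $\phi_{it}(0)=0$ give $\phi_{it}(\theta q^i)\ge\theta\phi_{it}(q^i)$. Taking $X=M_i$ in (2) gives

$$\phi_{ir}(\pi\wedge\theta q^i)\le f_{ir}(M_i)+(\pi\wedge\theta q)(M_i).$$

Sum over $i$ and subtract $\pi'(O)$. The sets $M_i$ partition $O$, and $\pi+\theta q-(\pi\wedge\theta q)=\pi\vee\theta q$. Hence

$$D_t(\pi')\ge D_r(\pi)+\theta V'-c_r(M)-\sum_jL_j,\qquad L_j=(\pi\vee\theta h)_j-(\pi\vee\theta q)_j.$$

Put $G_j=\psi_j(\pi'_j)-\psi_j(\pi_j)\ge0$. Then

$$\Psi_t-\Psi_r\ge\theta V'-c_r(M)+\sum_j(G_j-L_j),\tag{7}$$

and

$$L_j\le\min\{\mu w_j,\ \pi'_j-\pi_j\}.\tag{8}$$

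It remains to choose $\theta$ so that the sum in (7) is nonnegative.

First consider an object with $h_j<a_j$. Either $\pi'_j=\pi_j$, or $0\le\pi_j<\pi'_j\le a_j$. The slope of $\psi_j$ is at least $1$ on $[0,a_j]$. In both cases $G_j\ge\pi'_j-\pi_j\ge L_j$, whatever the value of $\theta$.

For the remaining objects, put $\theta_s=1-\kappa+s\kappa/K$ for $s=0,\dots,K$, and let

$$X_s=\{j:\ h_j\ge a_j,\ \theta_sh_j>\pi_j\}.$$

These sets increase with $s$. If $\theta=\theta_s$, then by (8) the terms $L_j$ with $h_j\ge a_j$ sum to at most $\mu\,w(X_s)$. So if $X_0$ is empty, we take $\theta=\theta_0$.

Otherwise $w(X_0)\ge1$, while $w(X_K)\le2n\le2^K$. Some $s\ge1$ therefore satisfies $w(X_s)\le2w(X_{s-1})$, and we take $\theta=\theta_s$. For $j\in X_{s-1}$, the slope of $\psi_j$ on $[0,h_j]$ is at least $2a_j/(a_j+h_j)\ge a_j/h_j$. Hence

$$G_j\ge\psi_j(\theta_sh_j)-\psi_j(\theta_{s-1}h_j)\ge\frac{\kappa}{K}a_j=2\mu w_j .$$

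These gains sum to at least $2\mu\,w(X_{s-1})\ge\mu\,w(X_s)$, as required. $\square$

We return to the algorithm. By Lemma 3.2, $Y\le y_t<nY$ throughout a phase.

**Lemma 3.4.** *Suppose that $w(O)\le2n$ at the start of Step 2. Then Step 2 finds a level satisfying (4). The link created at level $K$ is empty, and the new output costs at most $(1+\varepsilon)z_t$.*

*Proof.* Using an optimal allocation in (3) gives

$$1+V_1\le y_t+2n\mu_1=y_t+\kappa Y\le\gamma_1y_t.$$

So level $1$ satisfies (4).

If Step 2 stops below level $K$, the new link at level $K$ is empty by Step 3. If it stops at level $K$, then (4) gives

$$\mu_K\,d_w(A_{K-1},M)\le(\gamma_K-1)y_t<\varepsilon nY/3 .$$

But $\mu_K=2^K\varepsilon Y/(16Kn)\ge3\varepsilon nY/8$. Since all weights are at least $1$, the link is again empty.

Finally, (4) gives $c_t(M)\le z_t+\varepsilon(1+z_t)/3$. If $z_t\ge1$, this is at most $(1+\varepsilon)z_t$. If $z_t=0$, integrality gives $c_t(M)=0$. $\square$

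**Lemma 3.5.** *Throughout a phase, $w(O)\le2n$, and the links created in the phase have total length at most $66K^4n/\varepsilon$.*

*Proof.* We use induction on time. Both claims hold after Step 0. Suppose that $w(O)\le2n$ at the start of Step 2 at time $T$, and let $w^*$ be the weights at that moment. All tests and link lengths of the phase, up to and including time $T$, use weights that are at most $w^*$.

Fix a level $k$ with $1\le k<K$. Define $\Psi$ by (5), with weights $w^*$, with $\mu=\mu_{k+1}$, and with $P=2nY$. Then $\lambda=4K\mu_k/\kappa\ge2KY/n$, so $\ln(2+P/\lambda)\le\ln(2+n^2)\le K$. At every time $t$ of the phase, (6) gives

$$0\le\Psi_t-z_t\le4Kn\lambda=16K^2n\mu_k/\kappa.\tag{9}$$

Consider a link at level $k$, of length $\ell$, which is created at time $r$ and retired at time $t\le T$. Let $A$ be the anchor $A_k$ during its lifetime. At creation,

$$1+c_r(A)+\mu_k\ell\le\gamma_ky_r.\tag{10}$$

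Indeed, if Step 2 stopped at level $k$, this is (4). Otherwise $\ell=0$, and $A$ came from a lower level or from Step 0.

At time $t$, level $k+1$ failed the test (4). Raising the weights to $w^*$ can only increase the minimum in (3). Also $P\ge\gamma_{k+1}y_t$. Lemma 3.3, applied to $A$, therefore gives

$$\gamma_ky_t-1\le(1-\kappa)(\gamma_{k+1}y_t-1)\le c_r(A)+\Psi_t-\Psi_r .$$

Combine this with (10), and use $\gamma_k\ge1$ and $z_t\ge z_r$. We obtain

$$\mu_k\ell\le\Psi_t-\Psi_r-\gamma_k(z_t-z_r)\le(\Psi_t-z_t)-(\Psi_r-z_r).\tag{11}$$

The lifetimes of the retired links at level $k$ are consecutive intervals, so (11) telescopes. By (9), these links have total length at most $16K^2n/\kappa=64K^3n/\varepsilon$. The one link at level $k$ that is not yet retired has length at most $2n$. Links at level $K$ are empty by Lemma 3.4. Summing over the levels proves the bound on the total length.

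Each link increases $w(O)$ by exactly $\eta$ times its length. After Step 3 at time $T$ we thus have $w(O)\le n+\eta\cdot66K^4n/\varepsilon=2n$. $\square$

These lemmas combine to give the main result.

**Theorem 3.6.** *Under Assumptions 1–4, and for $0<\varepsilon\le1$, the output of the Anchored Auction Algorithm at every time $t$ is an allocation of cost at most $(1+\varepsilon)z_t$. Over the whole run, each object changes hands at most*

$$R=O\big(\varepsilon^{-1}\log^4n\;\log(n(1+Z))\big)$$

*times. The total number of transfers is $O(\varepsilon^{-1}n\log^3n\,\log(n(1+Z)))$. The updates may be chosen with knowledge of the earlier outputs.*

*Proof.* The cost bound follows from Lemmas 3.4 and 3.5.

Suppose that object $j$ belongs to $N_j$ links of a phase. Then $(1+\eta)^{N_j}\le2n$, so $N_j=O(K^5/\varepsilon)$. Every link has at most as many objects as its length, so $\sum_jN_j\le66K^4n/\varepsilon$.

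When Step 3 acts at level $k$, the old and new outputs are both joined by links to the unchanged anchor $A_{k-1}$. An object can therefore change hands only if it lies in a link that is retired or created at that step. Including Step 0, object $j$ changes hands at most $2N_j+1$ times in the phase.

The value $Y$ grows by a factor of at least $n$ from one phase to the next. Hence there are at most $1+\log(1+Z)/\log n$ phases, and both bounds follow. The algorithm is deterministic and the argument applies to every sequence of updates, which gives the last statement. $\square$

## 4. Applications and Lower Bounds

We begin with the many-origin, capacitated version of the problem in [8]. Consider a directed graph without loops, with a destination $\tau$ that no arc leaves. Each arc $a$ has a positive integer capacity $u_a$ and a nonnegative integer cost. Each node $v\ne\tau$ has an integer supply $b_t(v)$, which starts at $0$ and never decreases. The costs of the arcs entering $\tau$ may also rise.

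**Corollary 4.1.** *Suppose that the supplies can always be routed to $\tau$ at cost at most $Z$, and let $n=\sum_au_a$. One can maintain an integer flow $x^t$ that meets all supplies and capacities and has cost within a factor $1+\varepsilon$ of optimal, such that*

$$\sum_t|x^t_a-x^{t-1}_a|\le R\,u_a\qquad\text{for every arc }a.$$

*Proof.* Split each arc into unit arcs. These are the objects, and the nodes are the agents. An arc is held by its tail when it carries flow, and by its head otherwise.

A node $v\ne\tau$ must hold exactly $\operatorname{indeg}(v)+b_t(v)$ of its incident arcs, which is flow conservation at $v$. It pays for the outgoing arcs that it holds, except those entering $\tau$. The destination is a seller of its incoming arcs, with their costs as reserve prices.

Allocations of finite cost are then exactly the feasible flows, with the same costs. Each cost function is affine on a cube or on the bases of a uniform matroid, so it is M$^\natural$-convex. Every update raises quotas or reserve prices, and Theorem 3.6 applies. $\square$

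**Corollary 4.2.** *Let agents with nonnegative integer M$^\natural$-convex costs arrive one at a time, and let unsold objects cost nothing. If the optimal cost is always at most $Z$, a $(1+\varepsilon)$-optimal allocation can be maintained with at most $R$ transfers of each object. This remains true if the set of sold objects must be independent in a fixed matroid.*

*Proof.* Add a seller who accepts, at cost $0$, the complements of the independent sets. This cost function is M$^\natural$-convex, and all updates are arrivals. $\square$

Agents that need exactly one object give the online assignment problem with arbitrary nonnegative integer costs.

The next corollary allows two general matroids. A matroid $\mathcal N'$ is a *quotient* of $\mathcal N$ if the closure of every set in $\mathcal N$ is contained in its closure in $\mathcal N'$. The arriving partition matroids of [7] form a chain of quotients, if elements that have not yet arrived are regarded as loops.

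**Corollary 4.3.** *Let $\mathcal M,\mathcal N_0,\mathcal N_1,\dots$ be matroids on $n$ elements with nonnegative integer costs $c_j$. Suppose that $\mathcal N_0$ has rank $0$ and that each $\mathcal N_{t-1}$ is a quotient of $\mathcal N_t$. Suppose also that some base of $\mathcal N_t$ of cost at most $Z$ is always independent in $\mathcal M$. Then one can maintain a base of $\mathcal N_t$ that is independent in $\mathcal M$ and has cost within a factor $1+\varepsilon$ of the least possible. Each element enters or leaves it at most $R$ times.*

*Proof.* One agent accepts the bases of $\mathcal N_t$ at their cost. A second agent accepts the complements of the independent sets of $\mathcal M$ at cost $0$. Only Assumption 2 for the first agent needs checking.

When the numbers $c_j+\pi_j$ are distinct, the gradient of its function $\phi_t$ is the indicator of the greedy base $B_t$. An element lies in $B_t$ exactly when it is outside the closure of the cheaper elements. The quotient property therefore gives $B_{t-1}\subseteq B_t$. The continuous piecewise linear function $\phi_t-\phi_{t-1}$ has a nonnegative gradient almost everywhere, so it is nondecreasing. $\square$

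We now show that the dependence on $\varepsilon$ and $Z$, and both structural assumptions, are needed.

**Proposition 4.4.** *Let $\ell\ge1$ and $k=\min\{\ell,\lfloor\varepsilon^{-1}\ln(1+\varepsilon Z)\rfloor\}$. There is an instance of Corollary 4.1 with at most $4\ell$ unit arcs in which every sequence of $(1+\varepsilon)$-optimal integer flows changes each of $2\ell$ arcs at least $k-1$ times. If exact optimality is required, $\Omega(\ell^2)$ contractions can be forced with costs at most $\ell$.*

*Proof.* Let two arc-disjoint paths of $\ell$ arcs of cost $0$ leave an origin $s$. For $h=1,\dots,k$, add a node $v_h$. It is entered by an arc of cost $e_h$ from the end of the first path if $h$ is odd, and from the end of the second path if $h$ is even. Its only outgoing arc leads to $\tau$ at cost $0$.

Take $e_1=1$ and $e_{h+1}=\lfloor(1+\varepsilon)e_h\rfloor+1$. By induction, $e_h\le((1+\varepsilon)^h-1)/\varepsilon\le Z$.

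At time $h$, the nodes $s,v_1,\dots,v_{h-1}$ have one unit of supply each. The unit from $s$ must then pass through some $v_{h'}$ with $h'\ge h$, and only $h'=h$ is $(1+\varepsilon)$-optimal. It therefore changes paths at every step. For exact optimality, take $k=\ell$ and $e_h=h$. $\square$

The next result resembles the maximality theorem of Gul and Stacchetti [10] for the existence of equilibria. It uses the following characterization of substitutes by the edges of demand sets ([2]; see also [17, Chapter 6]).

**Fact C.** Let $f$ be a set function with values in $\mathbb Z\cup\{\infty\}$ that is finite somewhere and is not M$^\natural$-convex. Then, for some rational $\pi$, the function $f(X)+\pi(X)$ has exactly two minimizers $S$ and $S'$, and $|S'\setminus S|\ge2$.

**Theorem 4.5.** *Let $f$ be as in Fact C, on a ground set of size $g$. For every $k$ there is a market with $gk+1$ objects that satisfies Assumptions 2–4 with $Z=0$, in which every sequence of $(1+\varepsilon)$-optimal allocations transfers one object $k$ times. Each agent is either M$^\natural$-convex or has a fixed cost function that is a positive multiple of a copy of $f$ plus an affine function.*

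*Proof.* By Fact C, some positive multiple of $f$ plus an affine function is nonnegative, integer-valued, and zero exactly at $S$ and $S'$. Choose distinct $\alpha,\beta\in S'\setminus S$. Take $k$ agents with this cost function on disjoint copies of the ground set, and write $\alpha_h,\beta_h$ for the copies of $\alpha,\beta$. Add one more object $x$. A seller accepts, at cost $0$, any set that avoids $x$ and all the $\alpha_h$ and $\beta_h$.

Add two agents, Odd and Even, whose finite costs are zero. At time $t$:

* Odd must hold exactly $1+\lfloor t/2\rfloor$ objects among $x$ and the $\alpha_h$ with $h$ odd.
* Even must hold exactly $\lceil t/2\rceil$ objects among $x$ and the $\alpha_h$ with $h$ even.

At each time $t=1,\dots,k$, an agent also arrives who accepts only $\{\beta_t\}$, at cost $0$. All updates are arrivals or quota increases.

Consider an allocation of cost $0$ at time $t$. For $h>t$, only copy $h$ can hold $\beta_h$, so that copy holds $\alpha_h$ as well. For $h\le t$, copy $h$ has lost $\beta_h$, so it does not hold $\alpha_h$, which must go to Odd or Even according to the parity of $h$. The quotas then force $x$ to Odd when $t$ is even and to Even when $t$ is odd. Conversely, these choices give an allocation of cost $0$. Thus $z_t=0$, and $x$ changes hands at every step. $\square$

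**Proposition 4.6.** *Assumption 2 cannot be replaced by the condition that costs only rise. If arbitrary arcs may be deleted from a network with $n$ arcs, any deterministic algorithm that maintains a path from $s$ to $\tau$ can be forced to change some arc $\Omega(\sqrt n)$ times.*

*Proof.* Use the arcs $(s,u_i)$, $(u_i,v_j)$ and $(v_j,\tau)$ for $1\le i,j\le k$, all of cost $0$. Delete the middle arc of the current path, and repeat this $k^2-1$ times. After each deletion, one of the $2k$ outer arcs must enter the path. Some outer arc therefore changes at least $(k^2-1)/(2k)$ times, while $n=k^2+2k$. $\square$

## 5. Conclusions

In a growing gross substitutes market that satisfies Assumptions 3 and 4, a relative error $\varepsilon$ suffices to limit every object to $O(\varepsilon^{-1}\log^4n\,\log(n(1+Z)))$ transfers. For unit-capacity networks with polynomially bounded costs and fixed $\varepsilon$, this replaces a quadratic total number of contractions by a polylogarithmic number on each arc. The class of cost functions cannot be enlarged, in the sense of Theorem 4.5.

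The best power of $\log n$ is not determined here. Nor do we know whether a randomized algorithm can handle arbitrary arc deletions when their order is fixed in advance.
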